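\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}

\title{Defense in Generalized Bridge is NEXP-Complete,\\ Even with Bounded Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that defending a Bridge contract is NEXP-complete when the numbers of suits and ranks are unbounded. The game keeps its four hands and its rules of card play. The input is the public record of a partly played deal, and the question is whether the defenders can guarantee to defeat the contract on every deal consistent with that record. The problem remains NEXP-complete if, before each defender's play, the partner may send any fixed number of bits. It falls to PSPACE if these messages can describe a whole hand.
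\end{abstract}

\section{Introduction}

Private information makes team games very hard. Games of polynomial length can be NEXP-complete, and games of unbounded length can be undecidable~\cite{PR79,DH08}. The classical proofs keep teammates from talking to each other. Coulombe and Lynch~\cite{CL22} showed that undecidability survives a low rate of communication in two abstract games, and asked whether complexity results can be proved for real games in which the players communicate. They pointed to card games, where the available hardness proofs~\cite{Baffier17,Reiber21} began by turning all the cards face up. In this paper we answer their question for Bridge. With four hands and a deck of arbitrarily many suits and ranks, deciding whether the defenders can guarantee to defeat the contract from a given position is NEXP-complete.

Bridge is a standard example of a bounded team game, and Hearn~\cite{Hearn06} raised the possibility that it is this hard. He also named an obstacle: there is no board on which to draw a graph. Communication is a second obstacle. Every card is played in public, so a defender with a choice of cards can use that choice as a signal. A third obstacle is that a reduction has little control over what the players know. The play reveals which players have run out of which suits, and any distribution of the unseen cards that respects these voids and the hand sizes remains possible.

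Earlier complexity results on trick-taking games mostly assume perfect information, known in Bridge as \emph{double dummy} play. W\"astlund~\cite{Wastlund05} solved the game with two hands and one suit. Bonnet, Jamain and Saffidine~\cite{BJS13} proved PSPACE-completeness with six hands, leaving four hands open. Reiber~\cite{Reiber21} proved that the cooperative game The Crew is NP-complete with an unbounded number of players. For imperfect information, Frank and Basin~\cite{FB01} proved NP-completeness in a model motivated by Bridge, but the input there is an arbitrary game tree. NEXP-completeness is known for team games built from gadgets, such as constraint logic and motion planning~\cite{DH08,DHL20}. We know of no earlier hardness result for four-handed Bridge.

Our positions are large versions of an everyday problem at the table. East is winning a trick, West can follow with either of two small cards, and East must read that signal to find the right suit to attack. The rest of the deal is a race to establish long suits, which we make behave like a subset-sum problem. The race checks a Boolean formula on East's hand, and so takes the place of a board. What remains hard is agreeing on the meaning of the signal.

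In these positions the defenders win \emph{every} consistent deal double dummy. Sampling deals and solving each with open cards, a standard method in Bridge programs~\cite{Ginsberg01}, therefore cannot tell which positions are wins. Our result concerns guaranteed wins, and we make no claim about approximating the probability of a win.

Several ingredients come from elsewhere. The link between zero-error signaling and coloring goes back to Witsenhausen~\cite{Wit76}. We use graphs of polynomials as nearly disjoint sets, as in~\cite{NW94}, and the standard power-sum construction of integers with distinct small subset sums. To handle additional communication we follow the idea of Coulombe and Lynch~\cite{CL22} of clogging a channel with compulsory traffic, with a different gadget.

\paragraph*{Paper Organization.} Sections~\ref{sec:bridge} and~\ref{sec:comm} define the game and the communication model. Section~\ref{sec:signal} proves hardness of an abstract signaling problem, first for one bit and then for any fixed bandwidth. Section~\ref{sec:main} embeds that problem in Bridge and proves the main theorem. Section~\ref{sec:upper} gives PSPACE upper bounds for related problems and draws consequences for Bridge programs. Section~\ref{sec:open} lists open problems.

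\subsection{Generalized Bridge}
\label{sec:bridge}

The deck has $s$ suits of $r$ ranks. Its $N=sr$ cards are dealt equally to North, East, South and West, who sit in this clockwise order. East and West are the \emph{defenders}, South is the \emph{declarer}, and North is the \emph{dummy}.

In each \emph{trick}, one hand leads a card and the others play one card each in clockwise order. A hand must follow the suit led if it can, and otherwise it \emph{discards} any card. The highest card of the suit led wins the trick, and the winning hand leads next. These are the rules for no-trump contracts. If there is a trump suit, a trick containing trumps is won by the highest of them.

West leads to the first trick. North's cards are then placed face up, and South chooses which of them to play. Each of the other three players sees their own hand, North's hand, and all cards played.

\begin{define}
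A \emph{position} consists of $s$, $r$, the trump suit if any, North's hand, a nonempty record of the cards played so far, and the number of tricks the defenders need to defeat the contract. A deal is \emph{consistent} with the position if it gives North that hand and makes the record legal.

A \emph{strategy} for a defender chooses each action as a function of what that defender has seen. \textsc{Bridge Defense} asks whether the defenders have a \emph{forced win}: a pair of strategies that takes the required number of tricks on every consistent deal, however the declarer plays.
\end{define}

The auction serves only to fix the contract. The input places no restriction on the hidden hands beyond what the rules imply from the record.

\subsection{Communication Model}
\label{sec:comm}

In ordinary Bridge the defenders communicate only through the cards they play. In the spirit of~\cite{CL22}, we also allow an explicit channel of bounded bandwidth.

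\begin{define}
In \textsc{Bridge Defense} \emph{with $k$ bits of advice}, whenever a defender is about to play a card, the other defender first sends them a $k$-bit message. The channel is available from the given position onward, and strategies choose messages as well as cards.
\end{define}

Thus $k$ bits travel in each direction per trick, and $k=0$ is the ordinary game. Throughout the paper we write
\[
J=2^k \qquad\text{and}\qquad K=2^{k+1}.
\]
In our positions, East's decisive lead is preceded by just one exchange. East's advice is one of $J$ \emph{questions}. West then plays one of two cards and gives her own advice, which together form one of $K$ \emph{signals}.

\section{Hardness of Signaling Problems}
\label{sec:signal}

In this section we study that exchange without the cards. East must choose a \emph{target} from a set $E$ known only to him. West knows of up to $K-1$ bad targets, which he must avoid. They also have some context in common: East knows a short list $Y$ of \emph{names}, and West knows one name on the list.

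Suppose that each name and question determine an assignment of signals to targets. West can then send a signal that belongs to no bad target. East can act on it if he has a target that receives this signal under every name on his list. This leads to the following definition.

\begin{define}
Fix $k$ and a finite set $A$ of targets. A \emph{test} is a pair $(Y,E)$ with $Y\subseteq\{0,1\}^n$, $1\le |Y|\le 3$, $E\subseteq A$ and $|E|\ge K$. A \emph{signaling instance} is a Boolean circuit that outputs a test on each input.

A \emph{convention} is a family of maps $\chi_{y,j}:A\to\{0,\dots,K-1\}$, one for each name $y\in\{0,1\}^n$ and question $j\in\{1,\dots,J\}$. It \emph{passes} $(Y,E)$ if there are a question $j$ and targets $p_0,\dots,p_{K-1}\in E$ such that
\[
\chi_{y,j}(p_c)=c\qquad\text{for all } y\in Y \text{ and all signals } c.
\]
It \emph{solves} the instance if it passes every test the circuit outputs. It is \emph{tame} if $\chi_{y,j}(p)\ge 2$ implies $\chi_{y',j}(p)=\chi_{y,j}(p)$ for every name $y'$.
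\end{define}

When $k=0$ there is only one question, so we write $\chi_y$, and every convention is tame.

\begin{theorem}
\label{thm:onebit}
For $k=0$ and $A=\mathbb{Z}_3$, it is NEXP-hard to decide whether a signaling instance has a solution.
\end{theorem}

\begin{proof}
\textsc{Succinct 3SAT}, in which a circuit maps the index of a clause to its three literals, is NEXP-complete~\cite[Chapter~20]{Pap94}. Replace each clause $\lambda\lor\lambda'\lor\lambda''$ by the not-all-equal constraints $\mathrm{NAE}(\lambda,\lambda',u)$ and $\mathrm{NAE}(\bar u,\lambda'',f)$. Here $u$ is a new variable for each clause and $f$ is one new global variable. This preserves satisfiability, since complementing a solution lets us assume $f=0$. We reduce from the resulting succinct system.

For each variable $z$, take names $(z,t)$ for $t\in\mathbb{Z}_6$, and the tests
\[
\bigl(\{(z,t),(z,t+1)\},\ \{t,t+1\}\bigr),
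\]
where targets are read modulo $3$. Put $\sigma_t=\chi_{(z,t)}(t)$. These tests force $\sigma_{t+1}=1-\sigma_t$. Conversely, either alternating sequence passes them if we set $\chi_{(z,t)}(t\pm1)=1-\sigma_t$. We read $\sigma_0$ as the value of $z$.

For each constraint $C=\mathrm{NAE}(\lambda_0,\lambda_1,\lambda_2)$, take names $(C,i)$ for $i\in\mathbb{Z}_3$. If $\lambda_i$ is a literal of $z$, choose $t\equiv i\pmod 3$ to be even when $\lambda_i=z$ and odd when $\lambda_i=\bar z$. Add the test
\[
\bigl(\{(C,i),(z,t)\},\ \{i,i+1\}\bigr).
\]
Given the earlier tests, this one is passed exactly when $\chi_{(C,i)}(i)=\lambda_i$ and $\chi_{(C,i)}(i+1)=1-\lambda_i$. The value $\chi_{(C,i)}(i+2)$ is free. Finally, add the test
\[
\bigl(\{(C,0),(C,1),(C,2)\},\ \mathbb{Z}_3\bigr).
\]
Under these three names, target $p$ receives $\lambda_p$, $1-\lambda_{p-1}$ and a free value. All three can equal $c$ exactly when $(\lambda_{p-1},\lambda_p)=(1-c,c)$. This happens for both values of $c$ exactly when the three literals are not all equal.

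The tests therefore have a solution if and only if the system is satisfiable. Each test is computed from one variable or one constraint, so a circuit listing them can be built in polynomial time.
\end{proof}

For larger $k$ we add tests that use up all but one of the questions and all but two of the signals.

\begin{theorem}
\label{thm:clog}
For every fixed $k\ge0$ there is a finite set $A$ for which it is NEXP-hard to distinguish signaling instances with a tame solution from those with no solution.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:onebit} we may assume $k\ge1$, so that $K\ge4$. Let $G=\{0,\dots,K-1\}^J$, with unit vectors $\mathbf{e}_1,\dots,\mathbf{e}_J$, and let $A$ be the disjoint union of $G$ and $\mathbb{Z}_3$. Call a $K$-element subset of $G$ \emph{rainbow} if some coordinate takes all $K$ values on it. Put
\[
L=\{c\,\mathbf{e}_1:0\le c<K\},\qquad
X=\{c\,\mathbf{e}_1:2\le c<K\},\qquad
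Q_j=\{c\,\mathbf{e}_j:1\le c<K\}.
\]
Given an instance from Theorem~\ref{thm:onebit}, form the following tests:
\begin{enumerate}
\item[(a)] $(\{y,y'\},E)$, for all names $y,y'$ and all rainbow sets $E$;
\item[(b)] $(\{y\},Q_j\cup\{p\})$, for all names $y$, all $j\ge2$ and all $p\in\mathbb{Z}_3$;
\item[(c)] $(Y,E\cup X)$, for every original test $(Y,E)$.
\end{enumerate}

Suppose $\psi$ solves the original instance. For $g\in G$ set $\chi_{y,j}(g)=g_j$. For $p\in\mathbb{Z}_3$ set $\chi_{y,1}(p)=\psi_y(p)$, and $\chi_{y,j}(p)=0$ when $j\ge2$. This convention is tame and passes all the new tests.

Conversely, suppose $\chi$ passes the new tests. Fix a name $y$, and define $\phi:A\to G$ by $\phi(p)=(\chi_{y,1}(p),\dots,\chi_{y,J}(p))$. By (a), $\phi$ maps each rainbow set bijectively onto a rainbow set. Any two points of $G$ lie in a common rainbow set. Hence $\phi$ permutes $G$, and so it also permutes the finitely many rainbow sets.

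For a set $Q\subseteq G$ of size $K-1$, let $P(Q)$ be the set of points that extend it to a rainbow set. This is a union of hyperplanes $\{g:g_i=c\}$, one for each coordinate $i$ that is injective on $Q$. In particular, $P(Q_j)=\{g:g_j=0\}$. The set $P(\phi(Q_j))=\phi(P(Q_j))$ has the same size, so it is also a single hyperplane.

For $j=2,\dots,J$ these hyperplanes are distinct and have a common point, so they fix $J-1$ different coordinates. Each contains $\phi(L)$, and by (b) each contains $\phi(\mathbb{Z}_3)$. Thus $\chi_{y,j}$ is constant on $L\cup\mathbb{Z}_3$ for all questions except one, which we call $j_y$. A test that involves $y$ and has all its targets in $L\cup\mathbb{Z}_3$ can be passed only with the question $j_y$.

The tests $(\{y,y'\},L)$ now show that $j_y$ is the same for all names, and so is the bijection that $\chi_{y,j_y}$ induces from $L$ to the signals. After renaming questions and signals, we have $j_y=1$ and $\chi_{y,1}(c\,\mathbf{e}_1)=c$ for all $y$. In a test of type (c), the targets $p_0$ and $p_1$ then lie outside $X$, hence in $E$. So $\psi_y(p)=\min\{1,\chi_{y,1}(p)\}$ solves the original instance.
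\end{proof}

\section{Hardness of Bridge Defense}
\label{sec:main}

We can now state our main result.

\begin{theorem}
\label{thm:main}
For every fixed $k\ge0$, \textsc{Bridge Defense} with $k$ bits of advice is NEXP-complete. Hardness holds both with and without a trump suit, and even for positions in which the defenders win every consistent deal double dummy.
\end{theorem}

Fix $k$ and an instance from Theorem~\ref{thm:clog}. Write $A=\{0,\dots,a-1\}$, where $a$ is a constant.

\subsection{Encoding Tests as Subset Sums}

We first represent names by sets, so that a name can be recognized from part of its set. Let $e=2^a+a$, and choose a prime $q$ with $9n+e\le q\le 2(9n+e)$. For a name $y=y_0\cdots y_{n-1}$, let
\[
\Gamma(y)=\Bigl\{\Bigl(\xi,\ \sum_i y_i\xi^i\Bigr):\xi\in\mathbb{F}_q\Bigr\}\subseteq\mathbb{F}_q^2 .
\]
Each of these sets has $q$ points, and two of them share at most $n-1$ points.

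Extend the circuit of the instance so that, along with a test $(Y,E)$, it computes the following bits, each at its own gate:
\begin{itemize}
\item for each point $v\in\mathbb{F}_q^2$, a bit $x_v$ that is true when $v\in\bigcup_{y\in Y}\Gamma(y)$;
\item for each target $p$, a bit $o_p$ that is true when $p\notin E$.
\end{itemize}
Let $\Phi$ be the usual CNF formula, with at most three literals per clause, stating that all gates are computed correctly. Include in $\Phi$ the clause $z\lor\bar z$ for every variable $z$. Let $\nu\ge q^2+a$ be the number of variables. Each satisfying assignment describes a test of the instance, and each test is described by some satisfying assignment.

We now introduce suits and give them weights. There is a \emph{literal suit} for each of the $2\nu$ literals and a \emph{target suit} for each $p\in A$. Together these are the \emph{base suits}. The suits of the positive literals $x_v$ are also called \emph{point suits}. Let $B=(2\nu)^4+1$ and $\omega=2^aB^3$. The weights are
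\[
\begin{aligned}
&2^a\,(B^3+i^3B^2+i^2B+i) &&\text{for the $i$th literal suit, } 1\le i\le 2\nu,\\
&\omega+2^p &&\text{for target suit } p.
\end{aligned}
\]
From now on $w_i$ denotes the weight of a suit $i$, in particular $w_p$ that of target suit $p$, and $w(I)$ is the total weight of a set $I$ of suits. Let $\Sigma$ be the total weight of the base suits, and let $T=2\Sigma+1$.

For each set $S$ of base suits in Table~\ref{tab:plans}, add a new \emph{filler suit} of weight $T-w(S)$. The set $S$ together with its filler is a \emph{plan}. Each filler is \emph{long} or \emph{short} as shown in the table. Finally, add an \emph{idle suit} of weight $T+1$. All of these weighted suits are called \emph{race suits}, and $\Lambda$ denotes their total weight. Note that the attack plans are pairwise disjoint.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Plan} & \textbf{Base suits} & \textbf{Filler}\\
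\hline
Clause plan, for each clause of $\Phi$ & the suits of its literals & long\\
Attack plan $p$, for each $p\in A$ & target suit $p$ and the suit of $o_p$ & long\\
Reserve plan $p$, for each $p\in A$ & target suit $p$ & short\\
Spade plan & none & short\\
\hline
\end{tabular}
\caption{The plans available to East.}
\label{tab:plans}
\end{table}

\begin{lemma}
\label{lem:sums}
A set of race suits has weight exactly $T$ if and only if it is a plan.
\end{lemma}

\begin{proof}
Plans have weight $T$ by definition. Conversely, a set of weight $T$ cannot contain the idle suit. It contains exactly one filler, since each filler weighs more than $T/2$ and $\Sigma<T$. Its base suits therefore form a set $S'$ with $w(S')=w(S)$, where $S$ is the base set of that filler's plan.

The residue of this weight modulo $2^a$ shows that $S$ and $S'$ contain the same target suits. Remove those suits and divide by $2^a$. The quotient of the result by $B^3$ is the number of literal suits. Its three lowest digits in base $B$ are the first three power sums of their indices, since no carries occur. As $S$ has at most three literal suits, Newton's identities give $S'=S$.
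\end{proof}

\subsection{Construction Outline}

The position occurs in the middle of a trick. North has led a spade, East has played the highest spade, South has discarded, and West is to play. East will win this trick, the first for the defense, and the defenders need $2T$ more.

Table~\ref{tab:position} lists the unplayed cards. In a race suit of weight $w$, North holds the $w$ highest of them, which we call \emph{stoppers}. The other cards of that suit are its \emph{low cards}. There are four more suits with unplayed cards, and we give them the usual names.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Suit} & \textbf{North's cards} & \textbf{Hidden cards} & \textbf{Possible holders}\\
\hline
Spades & none & $2$ & East, West\\
Hearts & none & padding & West\\
Diamonds & none & padding & South\\
Clubs & padding & the $T$ highest & East\\
\hline
Idle suit & $T+1$ stoppers & padding & East\\
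Long filler & $w$ stoppers & $2w$ & East\\
Short filler & $w$ stoppers & $2w-1$ & East\\
Point suit & $w$ stoppers & $2w$ & East, South, West\\
Other literal suit & $w$ stoppers & $2w$ & East, South\\
Target suit & $w$ stoppers & $3w+1$ & East, South, West\\
\hline
\end{tabular}
\caption{The unplayed cards. In each row, $w$ is the weight of the suit.}
\label{tab:position}
\end{table}

Put
\[
\Delta=\sum_{p\in A}(w_p+1),\qquad m=(a-K+1)\,\omega+q .
\]
The cards with more than one possible holder are the two spades and the $2\Sigma+\Delta$ low cards of the base suits. We arrange the hand sizes so that, of these cards,
\begin{equation}
\label{eq:counts}
\text{West holds } m+2,\qquad
\text{South holds } \nu+\Delta-m,\qquad
\text{East holds } 2\Sigma-\nu .
\end{equation}
To do so, choose a number $H$ and use each hand's padding to bring North, East and South to $H$ cards and West to $H+1$. Take $H$ just large enough that each padding has at least $\Lambda+3T+3$ cards. All these numbers are polynomial in the size of the instance. Our choice of weights also gives
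\begin{equation}
\label{eq:large}
\omega>e+2q,\qquad \nu+\Delta\le\Sigma\le\Lambda-T .
\end{equation}

The intended play is as follows. East establishes a race suit by leading it until North's stoppers are gone. Each time North wins one of these tricks, North returns a club and East regains the lead. East has $T$ clubs, so he can establish suits of total weight at most $T$. A suit of weight $w$ in which he holds $2w$ cards then yields $w$ tricks, unless South is long enough in that suit to stop it. To collect $T$ such tricks in addition to his clubs, East needs a plan that works, and he must begin it at once.

\subsection{Setup Phase}

We first show that legal play can produce exactly the knowledge in Table~\ref{tab:position}.

\begin{lemma}
\label{lem:record}
In polynomial time one can construct a position as above, with or without a trump suit, whose consistent deals are exactly the distributions of the hidden cards that obey Table~\ref{tab:position} and~\eqref{eq:counts}. No trumps remain unplayed.
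\end{lemma}

\begin{proof}
Let $s_0$ be the number of suits in the table, and let $r=4(H+s_0+1)$. Extend each of these suits to $r$ cards by adding \emph{spare} cards above the listed ones. There are $4H+1$ listed cards in total, so each suit gets at least four spare cards. Add $s_0$ \emph{running} suits, held entirely by North, and $2s_0+1$ \emph{scrap} suits. Each hand is then dealt $s_0r+s_0+1+H$ cards. The record has three parts.
\begin{enumerate}
\item West leads a scrap suit, everyone follows, and North wins.
\item North cashes the running suits. The other hands discard on these $s_0r$ tricks.
\item North leads one spare card of each suit in the table, with spades last. The possible holders of that suit follow with spare cards, and the other hands discard scrap. North's card is the highest, except in spades, where East's is. The record stops just before West plays to the spade trick.
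\end{enumerate}
The discards in part 2 are all the spare and scrap cards not used in parts 1 and 3. By the hand sizes just computed, there are exactly $3s_0r$ of them.

A player who fails to follow in part 3 cannot hold a hidden card of that suit. Any spare cards of that suit dealt to this player were discarded in part 2. The only other failures to follow are in the running suits, which only North held. So the record is legal exactly when the hidden cards lie with their possible holders, and the hand sizes give~\eqref{eq:counts}. For a trump contract, let the first running suit be trumps. This changes the winner of no trick.
\end{proof}

\subsection{Race Phase}

The next two lemmas analyze the play after the spade trick, with East on lead. Let $b_i$ be the number of cards East holds in race suit $i$. Call suit $i$ \emph{stacked} if South holds more than $w_i$ of its cards. In the first lemma we assume that West, if she has no spade, discards a heart on the spade trick.

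\begin{lemma}
\label{lem:win}
Let $I$ be a plan with no stacked suit and with $b_i\ge w_i$ for all $i\in I$. Suppose that $\sum_{i\in I}(b_i-w_i)\ge T$, or that this sum is $T-1$ and East holds a spade. Then the defenders can take $2T$ more tricks. East needs to know only $I$ and his own hand, and West's strategy does not depend on $I$.
\end{lemma}

\begin{proof}
West follows suit arbitrarily, discards hearts, and leads hearts if she ever can. East discards only from the idle suit. While North has a stopper in a suit of $I$, East leads such a suit whenever he is on lead.

North must win each of these tricks. On lead, North can only cash a stopper or lead a club, which East wins. Hence neither South nor West gains the lead in this stage, and North never discards. East gives up the lead at most $w(I)=T$ times, so he always has a club with which to regain it. North must eventually lead one, since North has at least $T$ clubs and only $\Lambda$ stoppers. East spends an idle card only on a trick won by a stopper, so his padding suffices.

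East therefore reaches a point where he is on lead and each suit $i\in I$ has been played exactly $w_i$ times. He still has $b_i-w_i$ cards of that suit, and North and South have none. If he holds a spade, then nobody else does, because West had to follow to the spade trick if she could.

East now cashes his remaining clubs, a spade if he has one, and his cards in the suits of $I$. Counting the earlier club tricks, this makes at least $2T$ tricks. Only West can take the lead from him, and if she does, her hearts supply the remaining tricks. The goal is reached within $\Lambda+2T$ tricks, so she has enough hearts.
\end{proof}

\begin{lemma}
\label{lem:lose}
Suppose a deal has the following properties:
\begin{enumerate}
\item East has no spade, and $b_i\le 2w_i$ in every race suit except the idle suit.
\item West has at most $w_i$ cards in every race suit $i$.
\item In every stacked suit $i$, South has exactly $w_i+1$ cards, including the highest low card.
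\end{enumerate}
Then the declarer can hold the defenders to fewer than $2T$ more tricks, unless East's first lead is in a suit of a plan $I$ that has no stacked suit and has $b_i=2w_i$ for all $i\in I$. This holds even if the defenders see all the cards.
\end{lemma}

\begin{proof}
Say that the \emph{race} lasts until South wins a trick, or until North is on lead and East has no clubs. During the race North leads and discards only clubs. South follows suit with his lowest card and discards only diamonds. The counts below show that the race has at most $3T+2$ tricks, so both paddings suffice.

We first show that the defenders win nothing after the race. If North is on lead and East has no clubs, all of North's cards are winners. Suppose instead that South has won a trick. He cashes his diamonds and his cards in the suits whose stoppers are gone. Each of the latter is the highest remaining card of its suit, by property 3. Let $z$ be the number of his other cards, so that $z\le\Sigma$ by~\eqref{eq:counts} and~\eqref{eq:large}. North has used at most $T$ stoppers, one per club trick, and so has at least $z$ left. If $z>0$, North discards down to $z$ stoppers while South cashes, keeping one in a suit that South still holds. South leads that suit, and North takes the rest.

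Now consider the race itself. West never wins a trick: nobody else can lead spades or hearts, she has no clubs, and her cards in a race suit are gone by the time its stoppers are. Call a trick a \emph{concession} if East leads and North wins with a stopper. Call it \emph{answered} if East still has a club, in which case he wins the next trick with one. An unanswered concession ends the race.

Let $I$ be the set of suits whose stoppers are all removed by answered concessions. Then $w(I)\le T$, so the idle suit is not in $I$. East wins at most $T$ club tricks, and his other tricks are in suits of $I$. He wins none in a stacked suit, because South wins the first round after the stoppers are gone. The number of tricks he takes is therefore at most
\[
T+\sum_{\substack{i\in I\\ i\text{ not stacked}}}(b_i-w_i)\ \le\ T+w(I)\ \le\ 2T .
\]
Equality requires that $w(I)=T$, that no suit of $I$ is stacked, and that $b_i=2w_i$ for all $i\in I$. By Lemma~\ref{lem:sums}, $I$ is then a plan. Moreover, all $T$ of East's clubs were used to answer concessions in suits of $I$. His first lead was thus not a club, so it was an answered concession, and it was in a suit of $I$.
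\end{proof}

\subsection{Signaling Phase}

The record allows many deals that encode nothing. We show that East wins these without help.

\begin{define}
A consistent deal is \emph{regular} if East has no spade, has exactly $2w_p$ cards in each target suit $p$, and there is a satisfying assignment of $\Phi$ such that he lacks exactly one low card in the suit of each true literal and none in the suit of each false literal. The test described by this assignment is the \emph{test of the deal}.
\end{define}

East can tell from his hand whether the deal is regular and, if so, what its test is.

\begin{lemma}
\label{lem:irregular}
In a consistent deal that is not regular, East can determine from his own hand a plan that meets the hypotheses of Lemma~\ref{lem:win}.
\end{lemma}

\begin{proof}
If East holds a spade, he uses the spade plan. Otherwise, by~\eqref{eq:counts}, he lacks exactly $\nu+\Delta$ low cards of the base suits.

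If he lacks at most $w_p$ low cards of some target suit $p$, then that suit is not stacked and he holds at least $2w_p+1$ of its cards. The extra card makes up for a short filler, so he uses reserve plan $p$. If he holds all the low cards in the literal suits of some clause, he uses that clause plan.

Suppose neither case applies. He then lacks at least $\Delta$ low cards of the target suits. Because of the clauses $z\lor\bar z$, he also lacks at least one low card for each of the $\nu$ variables. These bounds add up to $\nu+\Delta$, so all of them are tight. The missing literal cards therefore define an assignment. Every clause has a literal with a missing card, so the assignment satisfies $\Phi$ and the deal is regular.
\end{proof}

In a regular deal, West has the information described in Section~\ref{sec:signal}.

\begin{lemma}
\label{lem:regular}
Consider a regular deal with test $(Y,E)$, and let $R$ be the set of targets whose suits are stacked. Then West holds both spades, she can determine $R$, and $|R|\le K-1$. If $|R|=K-1$, she can also determine a name in $Y$. For each $p\in E\setminus R$, attack plan $p$ meets the hypotheses of Lemma~\ref{lem:win}.
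\end{lemma}

\begin{proof}
West holds both spades because East has none, so she holds exactly $m$ cards of the base suits. South and West share $w_p+1$ cards of target suit $p$. Hence $p\in R$ exactly when West has no card of that suit.

West holds at most $(a-|R|)\omega+e$ cards of the target suits. Her other base cards lie in distinct point suits, whose points belong to $\bigcup_{y\in Y}\Gamma(y)$. There are at most $3q$ such cards. If $|R|\ge K$, this gives $m\le(a-K)\omega+e+3q$, which contradicts~\eqref{eq:large}.

If $|R|=K-1$, West holds cards for at least $q-e\ge9n$ points. For some $y\in Y$, the set $\Gamma(y)$ contains at least $3n$ of them. For any $y\notin Y$ it contains at most $3(n-1)$. She can therefore take the first name whose set contains the most of her points.

Finally, if $p\in E$ then $o_p$ is false, so East holds $2w_i$ cards in each suit $i$ of attack plan $p$. South has no cards in the filler or in the suit of $o_p$. If also $p\notin R$, no suit of the plan is stacked.
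\end{proof}

\subsection{Proof of NEXP-Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The input lists North's $N/4$ cards, so deals and histories have polynomial length. In exponential time we can guess both strategies as tables and check them against every consistent deal and every line of play by the declarer. The problem is therefore in NEXP.

For hardness, we map an instance from Theorem~\ref{thm:clog} to the position of Lemma~\ref{lem:record}. In a regular deal we have $|E|\ge K>|R|$. So by Lemmas~\ref{lem:win}, \ref{lem:irregular} and~\ref{lem:regular}, the defenders win every consistent deal double dummy. It remains to prove two implications.

\paragraph{A tame solution gives a forced win.}
Let $\chi$ be a tame solution. After the spade trick, West always plays as in Lemma~\ref{lem:win}. If the deal is not regular, East ignores her signal and uses Lemma~\ref{lem:irregular}.

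If the deal is regular with test $(Y,E)$, East takes a question $j$ and targets $p_0,\dots,p_{K-1}$ witnessing that $\chi$ passes this test. He asks $j$, and on receiving signal $c$ he carries out attack plan $p_c$. By Lemma~\ref{lem:regular}, it suffices for West to send a signal $c$ with $p_c\notin R$.

If $|R|=K-1$, she determines a name $y\in Y$ and sends a signal $c\notin\chi_{y,j}(R)$. Since $\chi_{y,j}(p_c)=c$, we have $p_c\notin R$.

If $|R|\le K-2$, she uses a fixed name $y^*$. Suppose some signal $c\ge2$ is missing from $\chi_{y^*,j}(R)$. She sends it, and tameness gives $\chi_{y^*,j}(p_c)=c$, so $p_c\notin R$. Otherwise the at most $K-2$ members of $R$ cover all $K-2$ signals from $2$ upward. By tameness, each member of $R$ then has a signal of at least $2$ under every name. Hence $p_0\notin R$, and she sends $0$.

On hands where these rules do not apply, the deal is not regular. West then plays a spade if she has one and a heart otherwise, and sends arbitrary advice.

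\paragraph{A forced win gives a solution.}
Fix a winning pair of strategies. For each test $\tau=(Y,E)$, fix a satisfying assignment that describes it. For each $y\in Y$ and each $R\subseteq A$ of size $K-1$, define a deal $D(\tau,y,R)$ as follows.
\begin{itemize}
\item In the suit of each true literal, East lacks the lowest card. In each target suit $p$, he lacks the highest low card and the $w_p$ lowest cards. He holds all other low cards of the base suits.
\item West holds both spades and the $w_p$ lowest cards of each target suit $p\notin R$. She also holds the lowest card in the point suits of the first $q-\sum_{p\notin R}2^p$ points of $\Gamma(y)$, in a fixed order.
\item South holds the remaining low cards of the base suits.
\end{itemize}
East lacks $\nu+\Delta$ low base cards and West holds exactly $m$ of them, so this deal is consistent. It is regular, its stacked suits are the target suits in $R$, and it meets the hypotheses of Lemma~\ref{lem:lose}. East's hand depends only on $\tau$, and West's hand depends only on $(y,R)$.

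In this deal, the only plans with $b_i=2w_i$ in every suit are the attack plans $p$ with $p\in E$. Indeed, every clause plan and every other attack plan contains the suit of a true literal, and the remaining plans have short fillers. By Lemma~\ref{lem:lose}, East's first lead must belong to an attack plan $p$ with $p\in E\setminus R$.

Let $j_\tau$ be the question East asks with his hand for $\tau$. Put $\ell_\tau(c)=p$ if his lead after signal $c$ belongs to attack plan $p$ and $p\in E$, and otherwise leave $\ell_\tau(c)$ undefined. This is unambiguous because the attack plans are disjoint. Let $g_{y,j}(R)$ be West's signal in reply to question $j$ with her hand for $(y,R)$. We have shown that
\begin{equation}
\label{eq:lead}
\ell_\tau\bigl(g_{y,j_\tau}(R)\bigr)\in E\setminus R
\qquad\text{for all } y\in Y \text{ and all } R\subseteq A \text{ with } |R|=K-1 .
\end{equation}
The image of $\ell_\tau$ is thus contained in no set of size $K-1$. So $\ell_\tau$ is defined on all $K$ signals and is injective.

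We now set $\chi_{y,j_\tau}(\ell_\tau(c))=c$ for every test $\tau=(Y,E)$, every $y\in Y$ and every signal $c$, and fill in the other values arbitrarily. To see that this is well defined, suppose two tests $\tau,\tau'$ share a name $y$ and a question $j$, and that $\ell_\tau(c)=\ell_{\tau'}(c')$ with $c\ne c'$. Take
\[
R=\{\ell_\tau(d):d\ne c'\}.
\]
Applying~\eqref{eq:lead} to $\tau$ forces $g_{y,j}(R)=c'$. But $\ell_{\tau'}(c')=\ell_\tau(c)\in R$, which contradicts~\eqref{eq:lead} for $\tau'$. Hence $\chi$ is a convention. It passes each test $\tau$, with question $j_\tau$ and targets $p_c=\ell_\tau(c)$.
\end{proof}

For $k=0$ there are only three target suits, and in a regular deal at most one is stacked. If West could send one of three signals instead of one of two, she could name that suit, and every position constructed for $k=0$ would be a forced win.

\section{Upper Bounds and Consequences}
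\label{sec:upper}

Unless PSPACE equals NEXP, some limit on communication is necessary in Theorem~\ref{thm:main}.

\begin{theorem}
\textsc{Bridge Defense} with $N$ bits of advice, where $N$ is the number of cards, is in PSPACE.
\end{theorem}

\begin{proof}
A message can describe the sender's hand. The receiver then knows three hands and can deduce the fourth. The defenders thus have a forced win exactly when they win every consistent deal double dummy. We can enumerate the deals and search each game tree, of depth at most $N$, in polynomial space.
\end{proof}

Bridge players often say that defense is harder than declarer play. For guaranteed wins in the generalized game this is true, again unless PSPACE equals NEXP.

\begin{theorem}
Given a position and South's hand, it can be decided in PSPACE whether the declarer can guarantee to make the contract on every consistent deal, against every defense.
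\end{theorem}

\begin{proof}
The declarer chooses the cards of both North and South, and learns nothing new except the cards played. Consider the perfect-information game in which an adversary plays for both defenders, and may choose any card that leaves the record consistent with at least one deal giving South his hand. The complete plays of this game are exactly the complete plays on those deals, and the declarer's strategies are the same. The game has at most $N$ moves, and legality of a move can be tested in polynomial space.
\end{proof}

We turn to consequences for the ordinary game, with $k=0$. A \emph{defensive program} takes a position, a seat, that seat's hand and the later play, and returns a card. Call it \emph{perfect} if two copies of it form a winning pair of strategies in every position where the defenders have a forced win.

\begin{corollary}
No deterministic polynomial-time defensive program is perfect. Moreover, unless $\mathrm{NEXP}=\Sigma_2^p$, forced wins cannot always be achieved by circuits of polynomial size, even if the circuits are chosen separately for each position.
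\end{corollary}

\begin{proof}
Given a perfect polynomial-time program, a position has no forced win exactly when some consistent deal and line of play defeat the program. Theorem~\ref{thm:main} would then give $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}$. Since EXP is closed under complement, this implies $\mathrm{NEXP}=\mathrm{NP}$, contradicting the nondeterministic time hierarchy theorem~\cite{SFM78}.

For the second claim, we could guess the two circuits and then check all deals and lines of play universally. This would place the problem in $\Sigma_2^p$.
\end{proof}

\begin{corollary}
Suppose the deal is drawn uniformly from the consistent deals, the declarer cannot see the defenders' hands, and all players may randomize, with the defenders sharing random bits. It is NEXP-complete to decide whether the defenders can guarantee to defeat the contract with probability $1$.
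\end{corollary}

\begin{proof}
A forced win succeeds with probability $1$. Conversely, a randomized defense is a distribution over finitely many deterministic pairs of strategies. Let the declarer play uniformly random legal cards. If a pair in the support loses on some deal and line of play, then that loss occurs with positive probability. So probability $1$ requires a forced win.
\end{proof}

\section{Open Problems}
\label{sec:open}

Our reduction needs many suits and many ranks. Does the problem remain NEXP-hard with four suits, or with thirteen ranks? Either restriction would call for a replacement for the subset-sum race. Our argument also gives no lower bound for double dummy play with four hands.

The regular deals can be an exponentially small fraction of all consistent deals. It would be interesting to know whether the best probability of defeating a contract is NEXP-hard to approximate within a constant.

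There is a wide gap between a fixed number of advice bits and $N$ bits. Our positions depend on a single lead, which a message of logarithmic length can specify. Hardness at polynomial bandwidth would seem to require a long sequence of decisions, and we do not know where the complexity drops.

Finally, we use the dummy to place known high cards against the defenders. Whist, Spades and The Crew have no exposed hand in their usual forms. Theorem~\ref{thm:clog} does not depend on the rules of Bridge, and may be a useful starting point for these games.

\begin{thebibliography}{99}

\bibitem{Baffier17}
J.-F. Baffier, M.-K. Chiu, Y. Diez, M. Korman, V. Mitsou, A. van Renssen, M. Roeloffzen and Y. Uno.
Hanabi is NP-hard, even for cheaters who look at their cards.
\emph{Theoretical Computer Science} 675, 2017. arXiv:1603.01911.

\bibitem{BJS13}
\'E. Bonnet, F. Jamain and A. Saffidine.
On the complexity of trick-taking card games.
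In \emph{Proc.\ IJCAI}, 2013.

\bibitem{CL22}
M. Coulombe and J. Lynch.
Characterizing the decidability of finite state automata team games with communication.
In \emph{Proc.\ GandALF}, 2022. arXiv:2209.10324.

\bibitem{DH08}
E. D. Demaine and R. A. Hearn.
Constraint logic: A uniform framework for modeling computation as games.
In \emph{Proc.\ IEEE Conference on Computational Complexity}, 2008.

\bibitem{DHL20}
E. D. Demaine, D. H. Hendrickson and J. Lynch.
Toward a general complexity theory of motion planning: Characterizing which gadgets make games hard.
In \emph{Proc.\ ITCS}, 2020. arXiv:1812.03592.

\bibitem{FB01}
I. Frank and D. Basin.
A theoretical and empirical investigation of search in imperfect information games.
\emph{Theoretical Computer Science} 252, 2001.

\bibitem{Ginsberg01}
M. L. Ginsberg.
GIB: Imperfect information in a computationally challenging game.
\emph{Journal of Artificial Intelligence Research} 14, 2001.

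\bibitem{Hearn06}
R. A. Hearn.
\emph{Games, Puzzles, and Computation}.
PhD thesis, Massachusetts Institute of Technology, 2006.

\bibitem{NW94}
N. Nisan and A. Wigderson.
Hardness vs randomness.
\emph{Journal of Computer and System Sciences} 49, 1994.

\bibitem{Pap94}
C. H. Papadimitriou.
\emph{Computational Complexity}.
Addison-Wesley, 1994.

\bibitem{PR79}
G. L. Peterson and J. H. Reif.
Multiple-person alternation.
In \emph{Proc.\ FOCS}, 1979.

\bibitem{Reiber21}
F. Reiber.
The Crew: The Quest for Planet Nine is NP-complete.
arXiv:2110.11758, 2021.

\bibitem{SFM78}
J. I. Seiferas, M. J. Fischer and A. R. Meyer.
Separating nondeterministic time complexity classes.
\emph{Journal of the ACM} 25, 1978.

\bibitem{Wastlund05}
J. W\"astlund.
A solution of two-person single-suit whist.
\emph{Electronic Journal of Combinatorics} 12, 2005.

\bibitem{Wit76}
H. S. Witsenhausen.
The zero-error side information problem and chromatic numbers.
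\emph{IEEE Transactions on Information Theory} 22, 1976.

\end{thebibliography}

\end{document}
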